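# Multi-cut matrix models with a growing number of cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the theta function expansion of the free energy of multi-cut matrix models holds uniformly in the number $s$ of cuts, for every $\beta>0$. The potential may depend on $N$ and need not be analytic. We assume that it is confining, that the support is bounded, that the lengths of the cuts are bounded below by a power of $N$, and that each cut, at its own scale, is uniformly smooth, off-critical and separated from the others. If every cut carries at least $m\ge\ln^3N$ eigenvalues, the leading formula has an error $O(s\ln^6N/m)$, and each further order gains a factor $\ln^2N/m$. For comparable filling fractions, the leading formula is thus accurate up to $o(1)$ when $s=o(\sqrt N/\ln^3N)$, and the complete expansion is accurate to every power of $1/N$ when $s\le N^{1-\delta}$. We show that the exponent $1/2$ cannot be improved, and we derive the two-point function when $s\ln^{10}N=o(m)$.

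## 1 Introduction

The eigenvalues of a large random matrix behave as charges on a line, which repel each other logarithmically and are held by an external potential $V$. Their partition function is

$$Z_N=\frac1{N!}\int_{\mathbb R^N}\prod_{a<a'}|\lambda_a-\lambda_{a'}|^{\beta}\prod_a e^{-bNV(\lambda_a)}\,d\lambda_a,\qquad b=\frac\beta2 .\tag{1.1}$$

The Hermitian one-matrix model is the case $\beta=2$. For large $N$ the eigenvalues typically fill $s$ intervals, the cuts, and the $j$-th cut receives a fraction $\varepsilon_j$ of them.

For one regular cut, $\ln Z_N$ has an expansion in powers of $1/N$, apart from explicit logarithms. Bonnet, David and Eynard [1] explained why this fails for $s\ge2$. The numbers $n_j$ of eigenvalues in the cuts are integers, and the sum over them produces a theta function of $N\varepsilon$.

Their derivation, extended to all orders in [2], was heuristic. It agreed with the rigorous asymptotics of orthogonal polynomials in [3]. For regular analytic potentials and all $\beta$, the formula was proved up to $o(1)$ by Shcherbina [4], and to all orders by Borot and Guionnet [5]. For $\beta=2$ the constant term was put in closed form in [6, 7]. Smooth potentials were considered in [8], with a multi-cut central limit theorem for a restricted class of test functions and a free energy expansion for one cut. Discrete ensembles are treated in [9].

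In all these works $s$ is fixed, and the dependence of the errors on $s$ is not controlled. What happens when the number of wells grows with $N$? One may think of $s$ equally spaced cuts, or of the $2^k$ intervals at stage $k$ of the construction of a Cantor set. The genus of the theta function then tends to infinity. We know of no earlier proof of the expansion in this regime.

We shall assume that the cuts are uniformly regular and separated, in the sense of (H1)–(H3) below, and that $m=N\min_j\varepsilon_j\ge\ln^3N$. We prove that

$$\ln Z_N=-N^2F_0-(1-b)N\ln N-NF_1+s\varkappa\ln N-F_2+\ln\Theta+O\Big(\frac{s\ln^6N}{m}\Big),\tag{1.2}$$

where $\varkappa=(b+b^{-1}-3)/12$, $\Theta$ is the theta function, and **the implied constant does not depend on $s$**. We obtain the higher orders with the same uniformity (Theorem 1). The expansion parameter is therefore $1/m$, up to logarithms. When $m\asymp N/s$ the error in (1.2) is $s^2/N$ up to logarithms, and an example shows that this size is attained.

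The reason for the uniformity can be described briefly. The usual global concentration bound allows about $\sqrt{N\ln N}$ eigenvalues to be misplaced, which is more than a whole cut contains when $s>\sqrt N$. One must also invert a linear operator which couples all the cuts. Both difficulties are removed by writing the logarithmic energy in terms of the distribution function $h$ of the excess charge. It becomes

$$\frac12\iint\Big(\frac{h(x)-h(y)}{x-y}\Big)^2dx\,dy ,$$

and this quadratic form obeys a maximum principle. Fixing the $n_j$ fixes $h$ in the gaps, so the two gaps next to a cut absorb a definite fraction of any disturbance, however many other cuts there are.

Several tools are borrowed. The loop equation method goes back, in rigorous form, to [10]. The interpolation which decouples the cuts is that of [5]. The one-cut inversion for smooth functions is used in [8, 11]. The truncation arguments are standard for Dirichlet forms, and Appendix A is a probabilistic variant of classical discrepancy estimates for Fekete points [12].

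In section 2 we compute the free energy, and in section 3 the two-point function. Section 4 contains the example. Appendix A proves a rigidity estimate, and Appendix B evaluates the Gaussian integrals.

## 2 The free energy

### 2.1 Basics

For compactly supported signed measures we write

$$X_\nu(z)=\int\ln|z-y|\,d\nu(y),\qquad Q(\nu,\nu')=-\int X_\nu\,d\nu',\qquad Q(\nu)=Q(\nu,\nu).$$

We call $\nu$ neutral if its mass is zero, and we call $h(x)=\nu((-\infty,x])$ its height. Suppose that $g'$ and $w'$ are compactly supported measures of finite energy, and that $w$ has compact support. Then

$$Q(g',w')=\frac12\iint\frac{(g(x)-g(y))(w(x)-w(y))}{(x-y)^2}\,dx\,dy.\tag{2.1}$$

This is the classical Fourier formula for the energy when $g$ has compact support. A general $g$ differs from such a function by a smooth step, for which one integrates by parts. In particular $Q$ is positive definite on neutral measures.

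Let $V$ be continuous, with equilibrium measure $\mu=\rho\,dx$ and support $S$. For a suitable constant $\Gamma$, the effective potential $U=V-2X_\mu-\Gamma$ is nonnegative and vanishes on $S$. We suppose that $S$ is the union of the cuts $S_j=[c_j-\ell_j,c_j+\ell_j]$, with $c_1<\dots<c_s$. We fix constants $\kappa>0$, $A\ge1$ and $(A_k)_{k\ge0}$, and set

$$\varepsilon_j=\mu(S_j),\qquad \xi_j=\frac{x-c_j}{\ell_j},\qquad I_j=\{|\xi_j|\le1+\kappa\},\qquad I=\bigcup_jI_j .$$

On $[-1,1]$ let $d\sigma=\pi^{-1}\sqrt{1-\xi^2}\,d\xi$ and $d\omega=\pi^{-1}(1-\xi^2)^{-1/2}d\xi$. Let $\omega_j$ be the image of $\omega$ on $S_j$, and let $r(\xi)=\operatorname{sgn}(\xi)\sqrt{(\xi^2-1)_+}$. Our hypotheses are the following.

**(H1) Separation.** The intervals $\{|\xi_j|<1+2\kappa\}$ are disjoint, $S\subset[-A,A]$, and $\ell_j\ge N^{-A}$.

**(H2) Regularity.** There are smooth functions $M_j\ge1/A$ on $[-1-\kappa,1+\kappa]$, with $\|M_j\|_{C^k}\le A_k$ for all $k$, such that on $I_j$
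$$d\mu=\varepsilon_jM_j(\xi_j)\,d\sigma(\xi_j),\qquad \frac{dU}{d\xi_j}=2\varepsilon_jM_j(\xi_j)\,r(\xi_j).$$

**(H3) Confinement.** Outside $I$, $\;U(x)\ge A^{-1}(\min_j\varepsilon_j)\ln(2+|x|)$.

Throughout we put
$$m_j=N\varepsilon_j,\qquad m=\min_jm_j,\qquad\Lambda=\ln^2N,\qquad\text{and assume } m\ge\ln^3N .$$
Constants, including the threshold above which $N$ is taken, depend only on $\beta,\kappa,A,(A_k)$ and on the fixed parameters $B,D,K,d,k$ which appear below. They do not otherwise depend on $V$, and never on $s$ or $N$.

Examples are obtained by choosing the cuts, the $\varepsilon_j$ and the $M_j$, with $\int M_jd\sigma=1$, extending $U$ outside $I$, and putting $V=2X_\mu+U$. Equally spaced cuts and the stages of the middle-third Cantor set satisfy the separation condition with a fixed $\kappa$.

We shall need two operators on smooth functions on $[-1-\kappa,1+\kappa]$:

$$\begin{aligned}\mathcal H\varphi(\xi)&=\xi\varphi(\xi)-\int\frac{\varphi(\xi)-\varphi(\eta)}{\xi-\eta}\,d\sigma(\eta)=r(\xi)\varphi(\xi)+\mathrm{p.v.}\!\int\frac{\varphi(\eta)\,d\sigma(\eta)}{\xi-\eta},\\ \mathcal Rf(\xi)&=\int\frac{f(\xi)-f(\eta)}{\xi-\eta}\,d\omega(\eta).\end{aligned}$$

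They exchange the Chebyshev polynomials of the first and second kinds. By polynomial approximation,

$$\mathcal H\mathcal Rf=f-\omega(f),\qquad\mathcal R\mathcal H\varphi=\varphi,\qquad\|\mathcal Rf\|_{C^k}\le\|f'\|_{C^k}.\tag{2.2}$$

The hypotheses hold for large $N$ for any fixed confining potential which is smooth near $S$ and regular in the usual sense. One takes $\kappa$ small and $2\varepsilon_jM_j=\mathcal R\,\partial_{\xi_j}(V-2X_{\mu|_{S\setminus S_j}})$.

### 2.2 Mean field

#### 2.2.1 Decoupling the cuts

For $n\in\mathbb Z^s$ with $\sum n_j=N$, let
$$q=n-N\varepsilon,\qquad |q|_*=\max_j|q_1+\dots+q_j| .$$
Let $Z_{N,n}$ be the contribution to (1.1) of the configurations with $n_j$ eigenvalues in $I_j$ for each $j$.

For $t\in[0,1]$ put $M_{t,j}=tM_j+2(1-t)$. Define $\mu_t=\rho_t\,dx$ and $U_t$ from $M_{t,j}$ by the formulas of (H2), with $U_t=0$ on $S$. Let $e_t(x,y)$ equal $1$ if $x$ and $y$ lie in the same $I_j$, and $t$ otherwise. Let $Q_t$ be the form with kernel $-e_t(x,y)\ln|x-y|$, and let $Q_\times=\partial_tQ_t$. With $L=\sum_a\delta_{\lambda_a}$ and $\nu=L-N\mu_t$, we set

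$$Y_t(n)=\frac1{\prod_j n_j!}\int_{\prod_jI_j^{n_j}}\exp\big(-bQ_t^{\neq}(\nu)-bNL(U_t)\big)\,d\lambda ,\tag{2.3}$$

where $\neq$ means that the diagonal is omitted. Expanding the exponent gives

$$Z_{N,n}=e^{-N^2F_0}\,Y_1(n),\qquad F_0=b\,\big(\mu(V)+Q(\mu)\big).\tag{2.4}$$

At $t=0$ we have a product of Gaussian models. In general (2.3) describes a gas with interaction $e_t\ln|x-y|$ in the potential
$$V_t(x)=U_t(x)+2\int e_t(x,y)\ln|x-y|\,d\mu_t(y).$$
We denote its averages by $\langle\cdot\rangle_t$. On $I_j$, the sum of $U_t$ and of the contribution of $S_j$ has $\xi_j$-derivative $2\varepsilon_j\mathcal HM_{t,j}$. Hence $V_t$ is smooth on $I$, and $|V_t'|\le CN^A$.

#### 2.2.2 Linear response

For $f$ smooth on $I$, with derivatives on $I_j$ taken in the variable $\xi_j$, let
$$[f]_k=\sum_j\|\partial_{\xi_j}f\|_{C^k(I_j)},\qquad\|f\|_k=[f]_k+\sum_{j<s}|f(c_{j+1})-f(c_j)| .$$
If $\nu$ is a neutral measure on $I$ with height $h$, integration by parts gives

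$$|\nu(f)|\le C\,\|h\|_\infty\|f\|_0 .\tag{2.5}$$

By (H1), points of $I_i$ and $I_j$ are at a distance comparable to $d_{ij}=\operatorname{dist}(I_i,I_j)\ge\kappa(\ell_i+\ell_j)$. Therefore
$$\sum_{i\ne j}\frac{\ell_i\ell_j}{d_{ij}^2}\le C\ell_j\int_{|y-c_j|>\ell_j}\frac{dy}{(y-c_j)^2}\le C .$$
Powers of $\ell_j/(x-y)$ are bounded and monotone in $y$ on each side of $I_j$. It follows that, for $x\in I_j$ and all $p,k\geq 0$,

$$\Big\|\,y\mapsto\mathbf 1_{y\notin I_j}\,\partial_{\xi_j(x)}^p\frac{\ell_j}{x-y}\,\Big\|_k\le C_{p,k}.\tag{2.6}$$

For a smooth function $\psi$ on $I$ put
$$D\psi(x,y)=e_t(x,y)\frac{\psi(x)-\psi(y)}{x-y},\qquad\Xi_t\psi(x)=\tfrac12V_t'(x)\psi(x)-\int D\psi(x,y)\,d\mu_t(y).$$
We parametrize $\psi$ by functions $\varphi_j$, and associate with it a function $g$ vanishing outside $S$:
$$\psi=\frac{\ell_j\,\varphi_j(\xi_j)}{\varepsilon_jM_{t,j}(\xi_j)}\ \text{ on }I_j,\qquad g=\psi\rho_t=\frac1\pi\varphi_j(\xi_j)\sqrt{1-\xi_j^2}\ \text{ on }S_j .$$
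Then

$$\Xi_t\psi(x)=\mathcal H\varphi_j(\xi_j)+t\int_{S\setminus S_j}\frac{g(y)\,dy}{x-y}\quad\text{on }I_j,\qquad\Xi_t\psi(x)=\int e_t\ln|x-y|\,g'(y)\,dy\quad\text{on }S.\tag{2.7}$$

**Lemma 1.** *For every smooth $f$ on $I$ there is a unique smooth $\psi=\psi_f$ such that $f-\Xi_t\psi$ is constant on each $I_j$. Its restriction to $S$ depends only on $f'|_S$, and*
$$\sum_j\|\varphi_j\|_{C^k}\le C[f]_k,\qquad\|f-\Xi_t\psi\|_0\le C\|f\|_2 .$$

*Proof.* We may take $f$ real. Suppose that $\psi$ is a solution, and let $w=\tanh(g/\delta)$. By (2.7), $\int f'w\,dx=Q_t(g',w')$. The form $Q_t$ is a convex combination of $Q$ and of the sum of its restrictions to single cuts. In each of these the integrand of (2.1) is nonnegative. Keeping only the pairs with one point outside $S$, we get
$$\int_S|f'|\,dx\ge\int_Sg(x)w(x)\int_{\mathbb R\setminus S}\frac{dy}{(x-y)^2}\,dx\ge c\sum_j\frac1{\ell_j}\int_{S_j}gw\,dx .$$
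Letting $\delta\to0$ gives

$$\sum_j\int|\varphi_j|\,d\sigma\le C\int_S|f'|\,dx.\tag{2.8}$$

By (2.2) and (2.7), the equation to be solved is
$$\varphi_j=\mathcal R\Big(f-t\int_{S\setminus S_j}\frac{g(y)\,dy}{x-y}\Big)\quad\text{on } I_j .$$
By (2.6) and (2.8), the integral term, viewed as a function on $I$, has all its seminorms bounded by $C[f]_0$. This gives the first estimate, and the second follows from (2.7). The integral term is also a smoothing operator, hence compact on $\bigoplus_jC^0$, and (2.8) shows that the homogeneous equation has only the zero solution. The Fredholm alternative gives existence. The statement about $\psi|_S$ follows from (2.8). ∎

#### 2.2.3 Moving charge between the cuts

Let $q\in\mathbb R^s$ have sum zero. Apply Lemma 1 to the function equal to $-t\sum_{i\ne j}q_iX_{\omega_i}$ on $I_j$, and put
$$\nu_{q,t}=\sum_jq_j\omega_j+g' .$$
This measure has mass $q_j$ on $S_j$, and its potential $\int e_t\ln|x-y|\,d\nu_{q,t}(y)$ is constant on each cut. For $t=1$ it is the charge distribution on conductors $S_j$ carrying charges $q_j$. It is linear in $q$ and smooth in $t$, and its density on $S_j$ is a smooth function divided by $\sqrt{1-\xi_j^2}$. By (2.7),

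$$\nu_{q,t}(\Xi_t\psi)=0\quad\text{for all }\psi.\tag{2.9}$$

Together with Lemma 1, this gives $|\nu_{q,t}(f)|\le C|q|_*\|f\|_2$. We define

$$\Phi_t(q)=b\,Q_t(\nu_{q,t})+(1-b)\,\nu_{q,t}(\ln\rho_t),\qquad\Theta=\sum_{n\in\mathbb Z^s,\ \sum n_j=N}e^{-\Phi(n-N\varepsilon)},\tag{2.10}$$

where we drop the index $t$ when $t=1$. The quadratic part of $\Phi$ is positive definite, so $\Theta$ is a Riemann theta function of genus $s-1$, with characteristics given by $N\varepsilon$.

We need a bound for the transfer of one eigenvalue, that is for $q^{ij}$ with entries $1$ at $i$, $-1$ at $j$, and $0$ elsewhere:

$$|\Phi(q^{ij})|\le C\ln N,\qquad\|\nu_{q^{ij}}\|_{\rm TV}\le C\ln N.\tag{2.11}$$

Indeed, comparison with an integral gives $\sum_{k\ne i}\ell_k/d_{ik}\le C\ln N$, and likewise for $j$. Lemma 1 then gives $\sum_k\|\varphi_k\|_{C^1}\le C\ln N$, which bounds the total variation. It also bounds $\int g'\ln\rho\,dx$, because $g'$ is neutral on each cut and the constants $\ln(\varepsilon_k/\ell_k)$ drop out. Finally $\omega_i(\ln\rho)=\ln(\varepsilon_i/\ell_i)+O(1)$, and $0\le Q(\nu_{q^{ij}})\le Q(\omega_i-\omega_j)\le C\ln N$, since $\nu_{q^{ij}}$ is $Q$-orthogonal to $g'$.

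### 2.3 Counting the eigenvalues

#### 2.3.1 The relevant fillings

Apply Appendix A with $\Sigma=I$, $W=NV/2$ and $R=N^{A+2}$. By (A.2) and (H3), the probability that an eigenvalue lies outside $I$ is at most $N^Ce^{-cm}$. By (A.3), for every $D$ and every sufficiently large $B$,

$$Z_N=\big(1+O(N^{-D})\big)\sum_{|q|_*\le B\Lambda}Z_{N,n}.\tag{2.12}$$

The same fillings dominate $\Theta$. Let $\mathbb P_\Theta$ be the probability $e^{-\Phi(q)}/\Theta$. We claim that

$$\mathbb P_\Theta\big(|q|_*>u\ln N\big)\le N^Ce^{-cu},\qquad u>0.\tag{2.13}$$

To see this, let $X_j$ be the constant value of $X_{\nu_q}$ on $S_j$. Then
$$\Phi(q+q^{ij})=\Phi(q)+\Phi(q^{ij})-\beta(X_i-X_j).$$
Shifting the summation variable and using (2.11), we find $\mathbb E_\Theta\,e^{\beta(X_i-X_j)}=e^{\Phi(q^{ij})}\le N^C$. Hence $\Omega=\max_{i,j}|X_i-X_j|$ exceeds $u$ with probability at most $N^Ce^{-\beta u}$.

By the maximum principle, $\Omega$ is the oscillation of $X_{\nu_q}$ on $\mathbb C$. The height $h$ of $\nu_q$ equals $q_1+\dots+q_j$ on the $j$-th gap, whose length is at least $\kappa N^{-A}$. Also $\|h\|_\infty\le N^2|q|_*$, by (2.11) and linearity. Use (A.4) at the midpoints of the gaps, with $\eta^{-1}$ and $T$ equal to a large power of $N$. This gives $|q|_*\le C\Omega\ln N+\frac12|q|_*$, and (2.13) follows.

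#### 2.3.2 Rigidity at fixed fillings

From now on $|q|_*\le B\Lambda$. Let $h$ be the height of $\nu=L-N\mu_t$ in the model (2.3).

**Lemma 2.** *For every $D$, uniformly in $t$, we have $\|h\|_\infty\le C\Lambda$ with probability at least $1-N^{-D}$. Moreover the density of each eigenvalue at the endpoints of its interval $I_j$ is $O(N^{-D})$.*

*Proof.* Put $H=\|h\|_\infty$ and $H_0=|q|_*\le H$. Fix $j$ and condition on the eigenvalues outside $I_j$. Those in $I_j$ form a gas of the type considered in Appendix A, with
$$W=X_{\alpha_0}+\tfrac N2U_t+\phi,\qquad\alpha_0=N\mu_t|_{S_j},\qquad\phi=-tX_{\nu|_{I\setminus I_j}} .$$
Let $\alpha$ be its equilibrium measure on $I_j$, of mass $n_j$, and let
$$g(x)=q_1+\dots+q_{j-1}+(\alpha-\alpha_0)((-\infty,x]).$$
By (A.3) and a union bound, with probability at least $1-N^{-D}$ we have $|h-g|\le C\Lambda$ on $I_j$, simultaneously for all $j$.

We now bound $g$. Outside $I_j$ we have $|g|\le H_0$, and $g=h$ on the two intervals which separate $I_j$ from its neighbours. Integrating by parts, for $x\in I_j$,
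$$|\phi'(x)|=t\,\Big|\int_{\mathbb R\setminus I_j}\frac{h(y)-g(y)}{(x-y)^2}\,dy\Big|\le(H+H_0)\int_{|\xi_j(y)|\ge1+2\kappa}\frac{dy}{(x-y)^2}\le\vartheta\,(H+H_0)\,k(x),\tag{2.14}$$
where
$$k(x)=\int_{\mathbb R\setminus I_j}\frac{dy}{(x-y)^2},\qquad\vartheta=\frac{2+2\kappa}{2+3\kappa}<1 .$$
Let $a=\vartheta(H+H_0)+H_0$ and $w=(g-a)_+$. Then $w$ vanishes outside $I_j$, and $w'=\mathbf 1_{g>a}(\alpha-\alpha_0)$ is neutral. On $I_j$, the function $W-X_\alpha$ attains its minimum everywhere on $\operatorname{supp}\alpha$, and $U_t$ attains its minimum everywhere on $\operatorname{supp}\alpha_0$. So $w'(W-X_\alpha)\le0\le w'(U_t)$, whence
$$Q(g',w')\le\int\phi'w\,dx\le(a-H_0)\int wk\,dx .$$
On the other hand, keeping in (2.1) only the pairs with one point outside $I_j$,
$$Q(g',w')\ge\int w\,(w+a-H_0)\,k\,dx .$$
Thus $w=0$, that is $g\le a$. In the same way $g\ge-a$. Taking the maximum over $j$,
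$$H\le\vartheta(H+H_0)+H_0+C\Lambda ,$$
which proves the first statement.

For the second, let $P$ be the monic polynomial whose zeros are the other $n_j-1$ eigenvalues in $I_j$. The conditional density of the remaining one is proportional to $|P|^\beta e^{-\beta W}$, and by (A.1) it is always at most $N^C$, with $C$ independent of $D$. The function $\ln|P|-X_{\alpha_0}-q_jX_{\omega_j}$ is subharmonic off $S_j$ and tends to $-\infty$, so it is maximal on $S_j$.

The event that $|h|\le C\Lambda$ outside $I_j$ depends only on the eigenvalues outside $I_j$. On this event $\phi$ and $q_jX_{\omega_j}$ oscillate by $O(\Lambda)$ on $I_j$, by the integral formula in (2.14). Since $NU_t\ge cm$ at the endpoints of $I_j$, the conditional density there is at most $N^Ce^{C\Lambda-cm}$. This is smaller than any power of $N$, because $m\ge\ln^3N$. The complementary event has probability at most $N^{-D}$, with $D$ arbitrary. ∎

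### 2.4 Beyond mean field

#### 2.4.1 The loop equations

Let $\psi=\psi_{f_1}$ and $\Pi=\nu(f_2)\cdots\nu(f_d)$, and let $\Pi_i$ be this product without the factor $\nu(f_i)$. Integration by parts in (2.3) along the vector field $\sum_a\psi(\lambda_a)\partial_{\lambda_a}$ gives, up to boundary terms,
$$\Big\langle\big[(1-b)L(\psi')+b\,L{\otimes}L(D\psi)-bNL(V_t'\psi)\big]\Pi+\sum_{i\ge2}L(\psi f_i')\,\Pi_i\Big\rangle_t=0 .$$
Substitute $L=N\mu_t+\nu$. Since $U_t=0$ on $S$, we have $\mu_t{\otimes}\mu_t(D\psi)=\mu_t(V_t'\psi)$. By (2.9), $\nu(f_1-\Xi_t\psi)=\nu_{q,t}(f_1)$. With
$$\zeta_t(f)=\frac{1-b}\beta\,\mu_t(\psi_f'),$$
we obtain

$$\begin{aligned}\langle\nu(f_1)\Pi\rangle_t={}&(\nu_{q,t}+\zeta_t)(f_1)\,\langle\Pi\rangle_t+\frac1\beta\sum_{i\ge2}\mu_t(\psi f_i')\langle\Pi_i\rangle_t\\&+\frac1{\beta N}\Big\langle\big[b\,\nu{\otimes}\nu(D\psi)+(1-b)\nu(\psi')\big]\Pi+\sum_{i\ge2}\nu(\psi f_i')\Pi_i\Big\rangle_t+O(N^{-D})\prod_i\|f_i\|_0 .\end{aligned}\tag{2.15}$$

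The last term accounts for the boundary terms, by Lemma 2 and the trivial bound $\|h\|_\infty\le N$.

To iterate (2.15) we must write the quadratic term as a sum of products. Suppose that a smooth kernel $G(x,y)$ vanishes for $x\notin I_j$, and that $\|\partial^p_{\xi_j}G(x,\cdot)\|_k\le\gamma$ for $p\le2k+4$. Expand it in the Chebyshev polynomials of $I_j$. The $l$-th polynomial, extended by zero, has seminorm $O((1+l)^{2k+2})$, and its coefficient has seminorm $O(\gamma(1+l)^{-2k-4})$. Therefore

$$\nu{\otimes}\nu(G)=\sum_l\nu(u_l)\nu(\tilde u_l),\qquad\sum_l\|u_l\|_k\|\tilde u_l\|_k\le C\gamma.\tag{2.16}$$

For a vector field $\ell_j\chi(\xi_j)\mathbf 1_{I_j}$, the quadratic term is $\nu{\otimes}\nu(G)$, where $G$ is the divided difference of $\chi$ for $y\in I_j$, and $G=2t\chi\,\ell_j/(x-y)$ for $y\notin I_j$. By (2.6), $\gamma$ is then bounded by a $C^{k'}$ norm of $\chi$, with $k'$ depending only on $k$. The field $\psi/N$ is the sum of such fields, with $\chi_j=\varphi_j/(m_jM_{t,j})$, and Lemma 1 gives

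$$\sum_j\|\chi_j\|_{C^k}\le\frac Cm\,\|f_1\|_k .\tag{2.17}$$

**Lemma 3.** *There are polynomials $E_{k,t}(f_1,\dots,f_d)$ in $q$, of degree at most $d+k$ and independent of $N$, with the following property. For all $d,K$ there is $r$ such that, if $\|f_i\|_r\le1$ for all $i$, then*
$$\Big|\Big\langle\prod_{i=1}^d\nu(f_i)\Big\rangle_t-\sum_{k<K}\frac{E_{k,t}}{N^{k}}\Big|\le C\frac{\Lambda^{d+K}}{m^K},\qquad\frac{|E_{k,t}|}{N^k}\le C\frac{(1+|q|_*)^{d+k}}{m^k}\quad(k<K).$$
*In particular,*
$$E_{0,t}(f)=(\nu_{q,t}+\zeta_t)(f),\qquad E_{0,t}(f_1,f_2)=E_{0,t}(f_1)E_{0,t}(f_2)+\beta^{-1}\mu_t(\psi_{f_1}f_2').\tag{2.18}$$

*Proof.* Define the $E_{k,t}$ recursively by identifying powers of $1/N$ in (2.15), using (2.16), and starting from $\langle1\rangle_t=1$. We argue by induction on $K$, and for given $K$ by induction on $d$. The case $K=0$ follows from (2.5) and Lemma 2.

The first line of (2.15) contains moments of degrees $d-1$ and $d-2$. By Lemma 1 their coefficients are $O(1+|q|_*)$ and $O(1)$. We expand these moments to order $K$.

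The second line is a sum of moments of degree at most $d+1$. By (2.16) and (2.17), the sum of the products of the seminorms of their arguments, including the factor $1/N$, is $O(1/m)$ if $r$ is large enough. We expand these moments to order $K-1$. Both bounds follow, since $N^{-D}\le m^{-K}$ for $D\ge K$. ∎

#### 2.4.2 Integration over the coupling

Denote $t$-derivatives by a dot. From (2.3),
$$\partial_t\ln Y_t=-\big\langle bQ_\times(\nu)+\beta N\nu(f)\big\rangle_t,\qquad f=\tfrac12\dot U_t+\int e_t\ln|x-y|\,d\dot\mu_t(y).$$
The function $f$ is in the range of $\Xi_t$. Indeed, on $I_j$ put $\varepsilon_jf_j=\frac12\dot U_t+X_{\dot\mu_t|_{S_j}}$. Then $\partial_{\xi_j} f_j=\mathcal H\dot M_{t,j}$, and $\omega_j(f_j)=0$ because $\dot\mu_t(S_j)=0$. Define
$$v=\ell_j\,\mathcal Rf_j/M_{t,j}\quad\text{on }I_j .$$
By (2.2) and (2.7), the restrictions of $(v\rho_t)'$ and $\dot\rho_t$ to $S_j$ have the same potential on $S_j$. Both are neutral, so they coincide. Hence

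$$(v\rho_t)'=\dot\rho_t,\qquad\Xi_tv=f.\tag{2.19}$$

The function $v/\ell_j$ is bounded in every $C^k$. It vanishes at the edges of $S_j$, because $v\rho_t$ vanishes there to order $3/2$. Also, integration by parts gives, for every smooth $\psi$,

$$\mu_t(\psi')=-\int\psi\rho_t'\,dx=\int(\psi\rho_t)'\ln\rho_t\,dx .\tag{2.20}$$

Using (2.15) with $d=1$, we find

$$\partial_t\ln Y_t=-(1-b)N\,\partial_t\!\int\rho_t\ln\rho_t\,dx-\langle\mathcal O_t\rangle_t+O(N^{-D}),\tag{2.21}$$
$$\mathcal O_t=bQ_\times(\nu)+b\,\nu{\otimes}\nu(Dv)+(1-b)\nu(v').$$

The last two terms of $\mathcal O_t$ are sums of $s$ terms of the kind treated in Lemma 3 and (2.16), each with bounded seminorms. For the first term, let $\nu^0=\sum_jq_j\delta_{c_j}$. Then

$$Q_\times(\nu)=Q_\times(\nu^0)-\sum_j\int_{I_j}d\nu(x)\int_{I\setminus I_j}\ln\Big|\frac{x-y}{c_j-y}\Big|\,d(\nu+\nu^0)(y).\tag{2.22}$$

Here $Q_\times(\nu^0)$ is a deterministic quadratic polynomial in $q$. Integrating a function against $\nu^0$ is the same as integrating against $\nu$ the locally constant function with the same values at the $c_i$, and this replacement does not increase the seminorms. By (2.6), integrated in $\xi_j$, each of the $s$ terms of the sum is therefore of the form (2.16) with $\gamma=O(1)$. Lemma 3 now gives

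$$\langle\mathcal O_t\rangle_t=\sum_{k<K}N^{-k}\mathcal O_{k,t}(q)+O\Big(\frac{s\Lambda^{K+2}}{m^K}\Big),\tag{2.23}$$

where $\mathcal O_{k,t}$ is a polynomial of degree at most $k+2$, and $N^{-k}|\mathcal O_{k,t}(q)|\le Cs\Lambda^{k+2}m^{-k}$ for $k\ge1$.

#### 2.4.3 The exponent of the theta function

We claim that

$$\mathcal O_{0,t}(q)-\mathcal O_{0,t}(0)=\partial_t\Phi_t(q).\tag{2.24}$$

Write $\bar\nu=\nu_{q,t}$. By (2.18), the left-hand side is
$$bQ_\times(\bar\nu)+\beta Q_\times(\bar\nu,\zeta_t)+b\,\bar\nu{\otimes}\bar\nu(Dv)+\beta\,\zeta_t{\otimes}\bar\nu(Dv)+(1-b)\bar\nu(v').$$
The first term equals $b\,\partial_t[Q_t(\bar\nu)]$, because $\partial_t\bar\nu$ is neutral on each cut and the potential of $\bar\nu$ is constant there.

Differentiate the constancy of this potential with respect to $t$. We find that $-\int_{S\setminus S_j}\ln|x-y|\,d\bar\nu(y)$ equals $\Xi_t\psi$ on $S_j$, up to a constant, where $(\psi\rho_t)'=\partial_t\bar\nu$. By (2.20), the second term is $(1-b)(\partial_t\bar\nu)(\ln\rho_t)$.

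Since $v$ vanishes at the edges, $v\bar\nu=u\mu_t$ for a smooth function $u$. Since $\mathrm{p.v.}\int e_t\,d\bar\nu(y)/(x-y)=0$ inside the cuts, we have $\int Dv(\cdot,y)\,d\bar\nu(y)=-\Xi_tu$ on $S$. The third term therefore vanishes by (2.9). By (2.20) the fourth is $(1-b)\bar\nu(v\rho_t'/\rho_t)$. By (2.19), it combines with the fifth to give $(1-b)\bar\nu(\dot\rho_t/\rho_t)$. The sum is $\partial_t\Phi_t(q)$, as claimed.

### 2.5 The final result

We integrate (2.21) from $0$ to $1$, using (2.23), (2.24) and the initial value (B.2). Put
$$F_1=(1-b)\Big(\int\rho\ln\rho\,dx+\ln\frac{2\pi b}e\Big)-\ln\frac{2\pi}{\Gamma(b)},\qquad F_2=-s\gamma_0-\varkappa\sum_j\ln\varepsilon_j+\int_0^1\mathcal O_{0,t}(0)\,dt,$$
$$P_k(q)=-\sum_j\frac{p_k(q_j)}{\varepsilon_j^{k}}+\int_0^1\mathcal O_{k,t}(q)\,dt\qquad(k\ge1),$$
where $\gamma_0$ and $p_k$ are defined in Appendix B. For given $V$ these quantities do not depend on $N$, and $P_k$ is a polynomial of degree at most $k+2$. With
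$$\mathcal F_N=N^2F_0+(1-b)N\ln N+NF_1-s\varkappa\ln N+F_2,$$
equation (2.4) gives, for $|q|_*\le B\Lambda$,

$$\ln Z_{N,n}=-\mathcal F_N-\Phi(q)-\sum_{k=1}^{K-1}\frac{P_k(q)}{N^{k}}+O\Big(\frac{s\Lambda^{K+2}}{m^K}\Big).\tag{2.25}$$

We sum over $n$ by (2.12). For $K=1$, (2.13) allows us to remove the restriction on $|q|_*$. This proves our main result.

**Theorem 1.** *Let $\beta>0$. Let $V$, which may depend on $N$, satisfy (H1)–(H3), and let $m=N\min_j\varepsilon_j\ge\ln^3N$. Then*

$$\boxed{\ \ln Z_N=-\mathcal F_N+\ln\Theta+O\Big(\frac{s\ln^6N}m\Big)\ }\tag{2.26}$$

*More generally, for every $K\ge1$ and every sufficiently large constant $B$,*

$$\ln Z_N=-\mathcal F_N+\ln\sum_{|q|_*\le B\ln^2N}\exp\Big(-\Phi(q)-\sum_{k=1}^{K-1}\frac{P_k(q)}{N^k}\Big)+O\Big(\frac{s\,(\ln N)^{2K+4}}{m^K}\Big),\tag{2.27}$$

*where $q=n-N\varepsilon$, $n\in\mathbb Z^s$ and $\sum n_j=N$. In this sum $N^{-k}|P_k(q)|\le Cs(\ln N)^{2k+4}m^{-k}$. All constants depend only on $\beta$, $K$, $B$ and the constants in (H1)–(H3). In particular they do not depend on $s$.*

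Suppose that $\varepsilon_j\ge c/s$ for all $j$. Then:

- if $s=o(\sqrt N/\ln^3N)$, the error in (2.26) tends to zero;
- if $s\le N^{1-\delta}$, the error in (2.27) is smaller than any prescribed power of $1/N$ for $K$ large enough;
- if $s=o(N/\ln^6N)$, the error per cut in (2.26) tends to zero.

For a fixed regular potential with soft edges we recover the expansion of [5], without assuming analyticity.

### 2.6 The Hermitian case

Let $\beta=2$ and $s\ge2$, and suppose in addition that $V$ is real analytic with $V(x)/\ln|x|\to\infty$. For fixed $V$, Theorem 1.1 of [7] states that
$$\ln Z_N=-N^2F_0+N\ln2\pi-\frac s{12}\ln N+\ln\theta(N\mathbf\Omega\,|\,\tau)+c(V)+o(1).$$
Here $\mathbf\Omega_j=\varepsilon_{j+1}+\dots+\varepsilon_s$, $\tau$ is the period matrix of the hyperelliptic curve branched at the edges, and $c(V)$ is the explicit constant of [7, (1.39)].

Keep $V$ fixed and let $N\to\infty$ in this formula and in (2.26). The difference of the two main terms is an almost periodic sequence in $N$ which tends to zero, so it vanishes for every $N$. Thus, under the hypotheses of Theorem 1, the closed formula of [7] holds with $o(1)$ replaced by $O(s\ln^6N/m)$, uniformly in $s$ and $V$.

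## 3 The two-point function

### 3.1 The two contributions

Suppose that $s\ln^6N\le m$. By (2.25) with $K=1$, (2.12) and (2.13), the law of $n$ is at total variation distance $O(s\Lambda^3/m)$ from $\mathbb P_\Theta$.

Let $f_1,f_2$ be bounded by $1$ on $\mathbb R$ and smooth on $I$, with $\|f_i\|_r\le1$ for a sufficiently large fixed $r$. Condition on a filling with $|q|_*\le B\Lambda$. By Lemma 3 at $t=1$, the mean of $\nu(f_i)$ is
$$\nu_q(f_i)+\zeta_1(f_i)+O(\Lambda^2/m),$$
and the covariance is
$$\beta^{-1}\mu(\psi_{f_1}f_2')+O(\Lambda^3/m).$$
The conditional second moments are $O(\Lambda^2)$. Replacing the law of $n$ by $\mathbb P_\Theta$ therefore costs $O(s\Lambda^5/m)$. The remaining configurations are negligible in the matrix model by (2.12) and $|\nu(f_i)|\le2N$. The remaining fillings are negligible under $\mathbb P_\Theta$ by (2.13) and $|\nu_q(f_i)|\le C|q|_*$.

### 3.2 The final result

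**Theorem 2.** *Under the hypotheses of Theorem 1, for $s\ln^6N\le m$ and $f_1,f_2$ as above,*
$$\operatorname{Cov}\Big(\sum_af_1(\lambda_a),\sum_af_2(\lambda_a)\Big)=\frac1\beta\,\mu(\psi_{f_1}f_2')+\operatorname{Cov}_\Theta\big(\nu_q(f_1),\nu_q(f_2)\big)+O\Big(\frac{s\ln^{10}N}m\Big).$$

The first term is the covariance at fixed fillings. The second is the second logarithmic derivative of the theta function with respect to the linear term in its exponent.

A fixed smooth bounded function, such as the real or imaginary part of $1/(z-x)$ for nonreal $z$, has seminorms bounded independently of $s$, because $\sum_j\ell_j\le A$. For such functions Lemma 1 shows that the first term is $O(\max_j\ell_j)$. So if all the cuts become short while $s\ln^{10}N=o(m)$, the covariance comes, up to $o(1)$, entirely from the transfer of eigenvalues between cuts.

## 4 The threshold $s\sim\sqrt N$

We now show that the error in (2.26) has the right size, apart from logarithms. Let $s\le N/\ln^9N$ be a multiple of $3$. Take
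$$\kappa=1,\qquad c_j=j/s,\qquad\ell_j=\ell=N^{-A},\qquad M_j=2,\qquad N\varepsilon_j=n_j^0-q_j^0 .$$
The $n_j^0$ are integers within $1$ of $N/s$, with sum $N$. The vector $q^0$ repeats the pattern $\pm(\frac15,\frac15,-\frac25)$, with one overall sign. The constant $A\ge5$ is chosen below, and $U$ is extended so that (H3) holds.

Here $v=0$, and the left-hand side of (2.6) is $O(s\ell)$. The sum in (2.22) thus contributes $O(s^2\ell\Lambda^3)=O(N^{-2})$ to $\Phi$ and to $P_1/N$. For $|q|_*\le B\Lambda$, (2.24) and Appendix B give
$$\Phi(q)=b\ln\frac2\ell\sum_jq_j^2-b\sum_{i\ne j}q_iq_j\ln|c_i-c_j|+(1-b)\sum_jq_j\ln(s\varepsilon_j)+O(N^{-2}),$$
$$-\frac{P_1(q)}N=\sum_j\frac{p_1(q_j)}{m_j}+O(N^{-2}).$$

Write $q=q^0+z$, with $z$ a nonzero integer vector of sum zero. We use three bounds.

- Since $|q_j^0|\le\frac25$, we have $\sum_jq_j^2-\sum_j(q_j^0)^2\ge\frac15\sum_jz_j^2$.
- Summation by parts gives $\sum_{j\ne i}q_j^0\ln|c_i-c_j|=O(\ln N)$.
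- Spreading $z_j$ uniformly on the circle of radius $1/(2s)$ about $c_j$, and using positivity of the energy, gives $-\sum_{i\ne j}z_iz_j\ln|c_i-c_j|\ge-\ln(2s)\sum_jz_j^2$.

Hence
$$\Phi(q)-\Phi(q^0)\ge(bA/5-C_\beta)\ln N\sum_jz_j^2 ,$$
with $C_\beta$ independent of $A$. The corresponding change of $P_1/N$ is at most $\sum_jz_j^2$ in absolute value. For $A$ large, the term $z=0$ therefore gives both $\Theta$ and the sum in (2.27) with $K=2$, up to factors $1+O(N^{-2})$. Consequently
$$\ln Z_N+\mathcal F_N-\ln\Theta=\frac sN\sum_jp_1(q_j^0)+o\Big(\frac{s^2}N\Big).$$
By (B.3), the main terms for the two choices of sign differ by $2bs^2/(375N)$ in absolute value. One of the two choices gives the following statement.

**Theorem 3.** *For every $\beta>0$ one can choose the constants in (H1)–(H3) so that the following holds. For all large $N$ and every positive multiple $s$ of $3$ with $s\le N/\ln^9N$, some potential satisfying (H1)–(H3), with $s$ cuts and $N\varepsilon_j=N/s+O(1)$, has*
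$$|\ln Z_N+\mathcal F_N-\ln\Theta|\ge\frac b{400}\,\frac{s^2}N .$$

## 5 Conclusions

For uniformly regular and separated cuts, the mechanism of [1] survives when the number of cuts is a large power of $N$. With comparable fillings, the theta function gives the free energy up to $o(1)$ for $s$ almost as large as $\sqrt N$. Beyond that point the corrections to its exponent can no longer be neglected in general. Once they are included, the expansion is accurate to all orders for $s\le N^{1-\delta}$.

We do not claim that the powers of $\ln N$ are optimal. Our hypotheses exclude hard edges, gaps much narrower than the adjacent cuts, and cuts carrying fewer than $\ln^3N$ eigenvalues. In particular they exclude a fixed potential with infinitely many cuts.

## Appendix A: A rigidity estimate

Let $R\ge3$, and let $\Sigma\subset[-R,R]$ be a finite union of disjoint compact intervals of length at least $1/R$. Let $W$ be $R$-Lipschitz on each of them. Consider $n\le R$ particles on $\Sigma$, with density proportional to
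$$\prod_{a<a'}|\lambda_a-\lambda_{a'}|^\beta\prod_ae^{-\beta W(\lambda_a)} .$$
We use the following facts from [13, Chapter I]. There is a unique equilibrium measure $\alpha$ of mass $n$ on $\Sigma$. It has finite energy, and $X_\alpha$ is continuous on $\mathbb C$. For a constant $\Gamma'$, the function $\mathcal U=W-X_\alpha-\Gamma'$ is nonnegative on $\Sigma$ and vanishes on $\operatorname{supp}\alpha$.

Let $P_a(x)=\prod_{a'\ne a}(x-\lambda_{a'})$, and let $\varrho_a\propto|P_a|^\beta e^{-\beta W}$ be the conditional density of $\lambda_a$. We prove three statements, with constants depending only on $\beta$ and $D$. First,

$$\sup_\Sigma\varrho_a\le CR^3 .\tag{A.1}$$

Second, if $W$ is extended to $\mathbb R$ and the particles are allowed on all of $\mathbb R$, then

$$\varrho_a(x)\le CR^3e^{-\beta\,\mathcal U(x)} .\tag{A.2}$$

Third, for the gas on $\Sigma$, the height $h$ of $L-\alpha$ satisfies

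$$\mathbb P\big(\|h\|_\infty>C\ln^2R\big)\le R^{-D}.\tag{A.3}$$

**Proof of (A.1) and (A.2).** Let $\varrho_a$ be maximal on $\Sigma$ at $x_0$, and take an interval in $\Sigma$ of length $1/R$ containing $x_0$. On this interval $|P_a|\le e|P_a(x_0)|$, so Markov's inequality gives $|P_a'|\le2eR^3|P_a(x_0)|$. Hence $\varrho_a\ge(2e)^{-\beta}\varrho_a(x_0)$ on a subinterval of length $1/(4eR^3)$. This proves (A.1), also for the gas on $\mathbb R$. The function $\ln|P_a|-X_\alpha$ is subharmonic off $\operatorname{supp}\alpha$ and tends to $-\infty$. It is therefore maximal on $\operatorname{supp}\alpha$, which gives (A.2).

**Heights and potentials.** Let $\nu$ be a neutral measure on $[-R,R]$ with height $h$, and let $h_y(x)$ be the Poisson integral of $h$ at $x+iy$. Suppose that $X_\nu$ oscillates by at most $\Omega$ on $\{\operatorname{Im}z\ge\eta\}$. Then $|\nabla X_\nu|\le C\Omega/y$ for $y\ge2\eta$. Since $-\pi h_y$ is harmonically conjugate to $X_\nu$, integration along a vertical line gives, for $T\ge2\eta$,

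$$|h_{2\eta}(x)|\le C\,\Omega\ln(T/\eta)+R\,\|h\|_\infty/T.\tag{A.4}$$

**Proof of (A.3).** By (A.1), $\mathbb P(|\lambda_a-\lambda_{a'}|\le\delta)\le CR^3\delta$. Also $\mathbb P(\varrho_a(\lambda_a)\le\delta)\le2R\delta$. Take $\delta=R^{-C}$ with $C$ large. With probability at least $1-R^{-D}$, the particles are then $\delta$-separated and $\varrho_a(\lambda_a)\ge\delta^2\sup\varrho_a$ for all $a$. We work on this event.

Let $X=X_L-X_\alpha$, and let $X^*$ be its maximum on $\operatorname{supp}\alpha$. By the maximum principle on the Riemann sphere, $X\le X^*$ everywhere. On $\operatorname{supp}\alpha$ we have $X=\ln|P_a|-W+\Gamma'+\ln|x-\lambda_a|$. Hence, for every $a$,

$$\ln|P_a(\lambda_a)|-W(\lambda_a)+\Gamma'\ge X^*-C\ln R.\tag{A.5}$$

Put $\eta=\delta/R^2$. Replace each $\delta_{\lambda_a}$ by the arcsine law of an interval $J_a\subset\Sigma$ of length $\eta/R$ containing $\lambda_a$. This changes $X$ into a continuous function $\tilde X$, with $|X-\tilde X|\le1$ on $\{\operatorname{Im}z\ge\eta\}$.

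On $J_a$, the $a$-th arcsine law has potential $\ln(\eta/4R)$, the others together have potential $\ln|P_a(\lambda_a)|+O(1)$, and $X_\alpha\le W(\lambda_a)-\Gamma'+1$. By (A.5), $\tilde X\ge X^*-C\ln R$ on $\bigcup_aJ_a$. Since $\tilde X$ is superharmonic on the complement of this set, including at infinity, the bound holds everywhere.

Thus $X$ oscillates by $O(\ln R)$ on $\{\operatorname{Im}z\ge\eta\}$. As $|h|\le R$, (A.4) with $T=R^2$ gives $|h_{2\eta}|\le C\ln^2R$.

Finally, separation implies $h(y)\le h(x)+1$ for $x\le y<x+\delta$. The Poisson kernel at height $2\eta$ has mass $O(R^{-2})$ beyond distance $\delta/2$. Therefore
$$h_{2\eta}(x+\delta/2)-C\le h(x)\le h_{2\eta}(x-\delta/2)+C ,$$
and (A.3) follows. ∎

## Appendix B: The Gaussian integrals

At $t=0$, (2.3) is a product over the cuts. Consider one factor $y$, and in the next two formulas write $n,m,q,\ell$ for $n_j,m_j,q_j,\ell_j$. On $[-1,1]$ we have $X_{2\sigma}=\xi^2-\frac12-\ln2$, and $Q(2\sigma)=\frac14+\ln2$. Rescaling gives
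$$y=\ell^{(1-b)n+bq^2}\,e^{\,bnm(1+2\ln2)-bm^2(\frac14+\ln2)}\,\frac1{n!}\int_{|\xi_a|\le1+\kappa}\prod_{a<a'}|\xi_a-\xi_{a'}|^\beta\prod_ae^{-2bm\xi_a^2}\,d\xi_a .$$
The equilibrium measure of this integral has radius $\sqrt{n/m}\le1+\kappa/2$. By (A.2), extending the integral to $\mathbb R^n$ changes it by a factor $1+O(N^Ce^{-cm})$. Mehta's formula [14] evaluates the extended integral, including $1/n!$, as

$$(4bm)^{-bn^2/2-(1-b)n/2}\,(2\pi)^{n/2}\prod_{i=1}^n\frac{\Gamma(ib)}{\Gamma(b)}.\tag{B.1}$$

By the Stirling and Euler–Maclaurin formulas, there are constants $\gamma_k$, depending only on $b$, such that
$$\sum_{i=1}^n\ln\Gamma(ib)\sim\frac{bn^2}2\Big(\ln(bn)-\frac32\Big)+\frac{b-1}2\,n\big(\ln(bn)-1\big)+\frac n2\ln2\pi+\varkappa\ln n+\sum_{k\ge0}\frac{\gamma_k}{n^k}.$$
We substitute $n_j=m_j+q_j$, expand in $q_j/m_j$, and sum over $j$. We use $\sum_jq_j=0$ and
$$Q(\omega_j)=\ln\frac2{\ell_j},\qquad\omega_j(\ln\rho_0)=\ln\frac{\varepsilon_j}{\pi\ell_j},\qquad\int_{S_j}\rho_0\ln\rho_0\,dx=\varepsilon_j\Big(\ln\frac{\varepsilon_j}{\pi\ell_j}+\frac12\Big).$$
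Let $F_1^0$ be the expression $F_1$ with $\rho_0$ in place of $\rho$. With $m$ again denoting $\min_jm_j$, the result is

$$\begin{aligned}\ln Y_0(n)={}&-(1-b)N\ln N-NF_1^0+\varkappa\sum_j\ln m_j+s\gamma_0-\Phi_0(q)\\&+\sum_{k=1}^{K-1}\sum_j\frac{p_k(q_j)}{m_j^k}+O\Big(\frac{s\Lambda^{K+2}}{m^K}\Big).\end{aligned}\tag{B.2}$$

Here $p_k$ is a polynomial of degree at most $k+2$ which depends only on $b$. The first one is

$$p_1(q)=\frac b6\,q^3-\frac{1-b}4\,q^2+\varkappa\,q+\gamma_1.\tag{B.3}$$
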